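# The algebraic degree of weighted analytic centers over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted analytic centers that C. B. Chua defined through T-algebras are algebraic functions of the data of a symmetric cone program. We determine their degree, for generic data and pairwise distinct weights, in terms of the commuting pairs of the Jordan algebra. For semidefinite programs of order $r$ with $m$ constraints it is $\binom{r(r+1)/2}{m}$. The Galois group is the full symmetric group. We then prove that at least this degree is needed by every barrier with a continuous semialgebraic gradient whose complementarity eigenvalues stay bounded, and bounded away from zero and from each other. For semidefinite programs with one constraint, the bound also holds for such centering rules when they are not gradients.

*Mathematics Subject Classification.* 90C25; 90C51; 14N10.

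*Key words and phrases.* Symmetric cone programming; T-algebra; Weighted analytic center; Algebraic degree.

## 1. Introduction

We study how simple, algebraically, a notion of weighted center for symmetric cone programming can be.

In linear programming, weighted centers are the strictly feasible solutions of $x_is_i=w_i$. C. B. Chua extended them to semidefinite programming by Cholesky factorization [5], and to all symmetric cones by T-algebras [6]. Over a simple symmetric cone, the resulting target map is a bijection from the strictly feasible region onto the cone [6, Theorem 6], and the algorithms of [6] approximate its inverse by Newton's method. Two improvements suggest themselves. One could try to evaluate the inverse exactly, using the factorizations from which the map is built. One could also look for other weighted barriers whose centers are simpler.

Both questions concern the *algebraic degree*, the number of complex solutions of the defining equations for generic data. J. Nie, K. Ranestad and B. Sturmfels [20] studied this invariant for optimal solutions of semidefinite programs. The degree of the central path is treated in [7] for linear programming, and in [13] for semidefinite programming, where it is a maximum likelihood degree [17]. We know of no earlier determination of the degree of Chua's centers.

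We obtain three results, all for pairwise distinct positive weights.

First, the degree for a cone of rank $r$ and $m$ constraints is the coefficient of $t^m$ in $(1+t)^rC(t)$, where $C(t)$ is the bidegree of the variety of pairs sharing a Jordan frame (Theorem 2). This is explicit for any combination of real semidefinite and second-order cones. For semidefinite programs of order $r$ and fixed $m\ge1$, it grows like $r^{2m}$, while unweighted centers have degree at most $r^m$.

Second, the Galois group is the full symmetric group (Theorem 3). For semidefinite programs with $r\ge3$ and $0<m<r(r+1)/2$, it follows that no finite sequence of arithmetic operations, Cholesky factorizations and eigenvalue computations evaluates the inverse target map in general (Corollary 2).

Third, Chua's barriers have the least degree among all barriers with a continuous semialgebraic gradient whose complementarity eigenvalues are bounded, and uniformly separated from zero and from each other (Theorem 4). Thus the degree cannot be lowered even by a barrier that only approximately realizes the weights. For semidefinite programs with one constraint, the centering rule need not be a gradient. These bounds concern exact computation, not iteration counts.

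The closest earlier work is that of A. Knutson [15], who degenerated the variety of commuting matrices into pairs with $XY$ lower and $YX$ upper triangular. Our Lemma 4 is modeled on this degeneration, and for the complex Hermitian cone it is his result. A. Knutson and P. Zinn-Justin [16] compute the class of that variety and relate it to Chern–Schwartz–MacPherson classes. For symmetric matrices, the commuting variety is known to be a complete intersection [2], and the leading minors are known to define a linear free divisor [11]. Section 4 follows the strategy of J. Harris [12], and the use of Galois groups against exact optimization goes back to C. Bajaj [1]. Section 5 rests on a fixed point theorem of È. Vinberg [22].

Section 2 collects the algebraic tools. We compute the degree in Section 3 and the Galois group in Section 4. Section 5 contains the lower bound for other notions of weighted centers.

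## 2. Algebraic structure of symmetric cones

2.1. **Jordan algebras.** The facts in this subsection and the next are standard; see [8], especially Section VI.3, applied to each simple ideal.

Let $\mathfrak J$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, with unit $e$, open symmetric cone $\mathcal K$ and inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$. Fix a Jordan frame $e_1,\dots,e_r$. Let $\mathfrak D$ be its span, the space of *diagonal* elements, and let $\mathfrak J=\bigoplus_{i\le j}\mathfrak J_{ij}$ be the Peirce decomposition. The product and the inner product extend bilinearly to $V=\mathfrak J\otimes\mathbb C$, and $^*$ denotes transposition.

Write $L_ab=a\circ b$, $Q_a=2L_a^2-L_{a^2}$ and $a\square b=L_{a\circ b}+[L_a,L_b]$. Then

$$(a\square b)c=(c\square b)a,\qquad (a\square b)^*=b\square a,\qquad (a\square b)Q_a=Q_a(b\square a).\tag{2.1}$$

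The operators $a\square b$ span the complexified Lie algebra $\mathfrak g$ of $\operatorname{Aut}(\mathcal K)$. Let $G\subset \mathrm{GL}(V)$ be the corresponding connected reductive group. It acts on pairs by

$$g\cdot(x,s)=(g^{-*}x,\,gs).$$

This action preserves $\langle x,s\rangle$ and $\det x\det s$, and

$$g(s\square x)g^{-1}=(gs)\square(g^{-*}x).\tag{2.2}$$

2.2. **Triangular automorphisms.** Give $\mathfrak J_{ij}$ the degree $i+j$. Then $\mathfrak g=\bigoplus_k\mathfrak g_k$, where $\mathfrak g_k$ raises degrees by $k$, and $\mathfrak g_k^*=\mathfrak g_{-k}$. The self-adjoint elements of $\mathfrak g_0$ are the $L_d$ with $d\in\mathfrak D_{\mathbb C}$, and they are central in $\mathfrak g_0$.

The nilpotent algebra $\mathfrak n=\bigoplus_{k>0}\mathfrak g_k$ is spanned by the operators $z\square e_i$ with $z\in\mathfrak J_{ij}$ and $i<j$. For $w=\sum w_ie_i$, such an operator is an eigenvector of $\operatorname{ad}L_w$ with eigenvalue $(w_j-w_i)/2$. The space $\mathfrak ne$ is the off-diagonal part of $V$, of dimension $n-r$.

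Let $\mathsf T$ be the real triangular group, whose complexified Lie algebra is $L_{\mathfrak D_{\mathbb C}}\oplus\mathfrak n$, and let $\mathsf T_{\mathbb C}$ be its Zariski closure. The group $\mathsf T^*$ is the triangular group of the reversed frame. For each $s\in\mathcal K$ there is a unique $t_s\in\mathsf T$ with $t_se=s$. In the T-algebraic notation of [6], $t_s=\mathcal Q_{\mathbf l_s}$.

The leading principal minors $\Delta_1,\dots,\Delta_r$ are relative invariants of $\mathsf T_{\mathbb C}$. We put $\Delta_0=1$ and

$$U=\{s\in V:\Delta_1(s)\cdots\Delta_r(s)\ne0\}.$$

**Theorem 1** (M. Brion, È. Vinberg). *If a Borel subgroup of a connected reductive complex group $G$ has a dense orbit in a normal $G$-variety, then it has finitely many orbits there.*

*Proof.* See [3] or [23]. □

2.3. **Commuting pairs.** Let $Y\subset V\times V$ be a variety of codimension $k$ that is invariant under separate scaling of the two factors. Its *bidegree* is $\sum_jc_jt^j$, where $c_j$ is the number of points of $Y$ in a product of generic affine subspaces of dimensions $k-j$ and $j$. It records the class of the closure of $Y$ in $\mathbb P^n\times\mathbb P^n$. For a scheme, one adds the bidegrees of the top-dimensional components with their multiplicities. Gröbner degeneration preserves dimension and bidegree [18, Chapter 8].

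The *commuting variety* $\mathcal C\subset V\times V$ is the Zariski closure of the set of real pairs that share a Jordan frame. Frames form a manifold of dimension $n-r$, and $\dim\mathcal C=n+r$. We denote the bidegree of $\mathcal C$ by $C(t)$.

## 3. The degree of weighted analytic centers

Consider the primal-dual problems

$$\inf\{\langle c,x\rangle:Ax=b,\ x\in \operatorname{cl}\mathcal K\},\qquad \sup\{b^Ty:A^*y+s=c,\ s\in\operatorname{cl}\mathcal K\}.$$

Let $\Theta$ be the set of complex data $\theta=(A,b,c)$ with $A:V\to\mathbb C^m$ surjective. The linear constraints define the $n$-dimensional affine space

$$\Lambda_\theta=\{(x,s):Ax=b,\ s\in c+\operatorname{im}A^*\}.$$

The group $G$ permutes these spaces. "Generic" will mean outside a proper Zariski closed subset.

For a variety $Z\subset V\times V$ of pure dimension $n$, the set $\{(z,\theta):z\in Z\cap\Lambda_\theta\}$ is parametrized by $(z,A,y)$, so it has the same dimension as $\Theta$. Hence a generic $\Lambda_\theta$ meets $Z$ transversally in a fixed number $\deg_mZ$ of points, and misses any given variety of dimension less than $n$. In particular $\deg_m Z=\deg_m\overline Z=\deg_m(g\cdot Z)$.

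For $w\in\mathfrak D\cap\mathcal K$, the *weighted analytic center* of [6] is the strictly feasible pair with $t_s^*x=w$. The definition in [6] also allows a Jordan automorphism, which we absorb into the data. For $v\in V$ and $s\in\mathcal K$, put $\Phi_v(s)=t_s^{-*}v$. By [6, Section 3],

$$\Phi_w=-\nabla F_w,\qquad F_w(s)=-\sum_{k=1}^rw_k\log\frac{\Delta_k(s)}{\Delta_{k-1}(s)},$$

and $\nabla^2F_w$ is positive definite on $\mathcal K$. This formula extends $\Phi_w(s)$ to all $s\in U$ and $w\in\mathfrak D_{\mathbb C}$. The graph

$$Z_w=\{(\Phi_w(s),s):s\in U\}$$

is smooth, irreducible and $\mathsf T_{\mathbb C}$-invariant. The algebraic degree of the weighted center is $\deg_mZ_w$. We call $w\in\mathfrak D$ *regular* if its entries are positive and pairwise distinct.

3.1. **Bilinear equations.** Put $\mu(x,s)=s\square x=\sum_k\mu_k(x,s)$ with $\mu_k\in\mathfrak g_k$. Let $\omega(x,s)=\mu_0e$, which is the diagonal part of $x\circ s$.

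By (2.1), $\langle(a\square b)s,x\rangle=\langle\mu(x,s)a,b\rangle$. By (2.2), $\mathfrak g_k$ is spanned by the $a\square b$ with $a,b$ homogeneous and $\deg a-\deg b=k$. Therefore

$$\text{for }X\in\mathfrak g_k,\quad\langle Xs,x\rangle\text{ is a linear function of }\mu_{-k}(x,s).\tag{3.1}$$

Let $\mathcal Y\subset V\times V$ be the scheme defined by the bihomogeneous equations

$$\mu_k=0\ \ (k<0),\qquad\mu_0=\mu_0^*,\qquad\det x\det s=\det\omega.\tag{3.2}$$

The first two conditions say that $\mu\in L_\omega+\mathfrak n$. So by (2.2), $\mathsf T_{\mathbb C}$ preserves the points of $\mathcal Y$ and the value of $\omega$ on them. Since $(w,e)\in\mathcal Y$, Zariski density gives

$$Z_w\subset\mathcal Y\quad\text{and}\quad\omega=w\text{ on }Z_w,\qquad\text{for all }w\in\mathfrak D_{\mathbb C}.\tag{3.3}$$

**Lemma 1.** *If $w$ is regular, then $\{z\in\mathcal Y:\omega(z)=w\}=Z_w=\mathsf T_{\mathbb C}\cdot(w,e)$.*

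*Proof.* By (3.3), it suffices to show that every $(x,s)\in\mathcal Y$ with $\omega=w$ lies in the orbit.

Since $\operatorname{ad}L_w$ is invertible on $\mathfrak n$, the orbit of $L_w$ under $\exp\mathfrak n$ is open in $L_w+\mathfrak n$. Orbits of unipotent groups in affine space are closed, so it is all of $L_w+\mathfrak n$. We may thus assume $s\square x=L_w$, and then also $x\square s=L_w$. By (2.1), $L_w$ commutes with $Q_x$ and $Q_s$. Both are invertible, because $\det x\det s\ne0$.

Let $w_i$ be the largest weight. The $w_i$-eigenspace of $L_w$ is $\mathbb Ce_i$, so $Q_xe_i$ is a nonzero multiple of $e_i$. Write $x=\xi e_i+u+x'$, with $u$ and $x'$ in the $\frac12$- and $0$-eigenspaces of $L_{e_i}$. The components of $Q_xe_i$ in the $1$- and $\frac12$-eigenspaces are $\xi^2e_i$ and $\xi u$. Hence $\xi\ne0$ and $u=0$.

Repeating this argument for $x'$ in the $0$-eigenspace, which is a subalgebra, shows that $x$ is diagonal. Likewise $s$ is diagonal. Then $(x,s)=Q_a\cdot(w,e)$ for any diagonal $a$ with $a^2=s$. □

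In particular $U=\mathsf T_{\mathbb C}e$. Moreover $Z_w=\mathsf T_{\mathbb C}\cdot(e,w)$ for regular $w$. Applying the lemma to the reversed frame, with $x$ and $s$ exchanged, shows that a point of $Z_w$ is also determined by its $x$-component.

**Lemma 2.** *The scheme $E=\mathcal Y\cap(V\times U)$ is smooth, and $(x,s)\mapsto(\omega,s)$ is an isomorphism from $E$ onto $\mathfrak D_{\mathbb C}\times U$.*

*Proof.* By (3.1), the ideal of $\mathcal Y$ contains $\langle Xs,x\rangle$ for all $X\in\mathfrak n$. The space $\mathfrak ns$ has dimension $n-r$ at $s=e$, hence throughout $U$. So these equations define a vector bundle of rank $r$ over $U$, which contains $E$ as a closed subscheme. By (3.3), $w\mapsto\Phi_w(s)$ is an injective linear map into the fiber of $E$, with left inverse $\omega$. Thus $E$ is the whole bundle. □

**Lemma 3.** *There are two finite partitions of $V$ into smooth locally closed subvarieties with the following property. If $(x,s)\in\mathcal Y$ and $\omega(x,s)=0$, then*

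$$x\perp T_sO\quad\text{and}\quad s\perp T_xO',$$

*where $O\ni s$ belongs to the first partition and $O'\ni x$ to the second. In particular, $\dim(\mathcal Y\cap\{\omega=0\})\le n$.*

*Proof.* Let $\mathfrak b$ be the sum of $\mathfrak n$ and a Borel subalgebra of $\mathfrak g_0$. The corresponding Borel subgroup of $G$ contains $\mathsf T_{\mathbb C}$. It therefore has a dense orbit in $V$ under each of the actions $g$ and $g^{-*}$. By Theorem 1, its orbits give two finite partitions.

At the given point, $\mu_k=0$ for all $k\le0$. By (3.1), $\langle Xs,x\rangle=0$ for all $X\in\mathfrak b$, which gives both orthogonality relations. Finally, the conormal bundle of each $O$ has dimension $n$. □

**Lemma 4** (cf. Theorem 3 of [15]). *The closure $\mathcal E$ of $E$ is the only component of $\mathcal Y$ of dimension at least $n+r$. Both $\mathcal E$ and $\mathcal Y$ have bidegree $C(t)$.*

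*Proof.* By Lemma 2, $\mathcal E$ is a component of dimension $n+r$ and multiplicity one, and every other component $Y'$ misses $V\times U$.

Suppose that $\dim Y'\ge n+r$. As $Y'$ is a cone, the fiber of $\omega|_{Y'}$ over $0$ is nonempty, and by Lemma 3 it has dimension at most $n$. Hence $\omega|_{Y'}$ is dominant. Its image then contains a regular $w$, contrary to Lemma 1.

Now let $g_\epsilon\in\mathsf T_{\mathbb C}$ act on $\mathfrak J_{ij}$ by $\epsilon^{-(i+j)}$, so that $\mu_k(g_\epsilon\cdot z)=\epsilon^{-k}\mu_k(z)$. On $\mathcal C$ we have $\mu=L_{x\circ s}=\mu^*$ and $\det x\det s=\det(\mu e)$. Thus $g_\epsilon\cdot\mathcal C$ satisfies

$$\mu_{-k}=\epsilon^{2k}\mu_k^*\ \ (k\ge0),\qquad \det x\det s=\det\Big(\omega+\sum_{k>0}\epsilon^k(\mu_k+\mu_k^*)e\Big).$$

At $\epsilon=0$ these equations become (3.2). So the Gröbner limit of $g_\epsilon\cdot\mathcal C$ is a closed subscheme of $\mathcal Y$, of dimension $n+r$ and bidegree $C(t)$. Its only top-dimensional component must be $\mathcal E$, with multiplicity one. □

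3.2. **Counting the centers.** Fix a regular $w$. In $\mathbb P^n\times\mathbb P^n$, with coordinates $([x:x_0],[s:s_0])$, consider the system

$$(x,s)\in\mathcal E,\qquad\omega(x,s)=x_0s_0w,\qquad Ax=x_0b,\qquad s\in s_0c+\operatorname{im}A^*.\tag{3.4}$$

By Lemma 1, its affine solutions are the points of $Z_w\cap\Lambda_\theta$.

**Lemma 5.** *There are nonzero polynomials $p(A,c)$ and $q(A,b)$ such that (3.4) has no solution with $x_0s_0=0$ whenever $pq\ne0$.*

*Proof.* By Kleiman's transversality theorem [14], we can choose $p$ and $q$ so that $pq\ne0$ implies the following for the strata of Lemma 3:

(1) $c+\operatorname{im}A^*$ is transversal to every $O$;

(2) $\operatorname{im}A^*$ is transversal to every $O$ away from the origin;

(3) $\{x:Ax=b\}$ is transversal to every $O'$.

At a solution with $x_0s_0=0$ we have $\omega=0$, so Lemma 3 applies. Scale $x_0$ and $s_0$ to lie in $\{0,1\}$.

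If $x_0=0$, then $x\neq0$ is orthogonal to both $\operatorname{im}A^*$ and $T_sO$. This contradicts (1) when $s_0=1$, and (2) when $s_0=0$. If $x_0=1$ and $s_0=0$, then $s\neq0$ is orthogonal to both $\ker A$ and $T_xO'$, which contradicts (3). □

**Theorem 2.** *For regular $w$, the number $\delta_m=\deg_mZ_w$ does not depend on $w$, and*

$$\sum_{m=0}^n\delta_mt^m=(1+t)^r\,C(t).$$

*Proof.* Let $\theta$ be generic. By Lemmas 1 and 5, the solution set of (3.4) is $Z_w\cap\Lambda_\theta$. By Lemma 2, $\mathcal E$ is smooth along $Z_w$, and the $r$ equations $\omega=w$ cut out $Z_w$ transversally. The intersection with $\Lambda_\theta$ is transversal as well.

Hence $\delta_m$ is the intersection number of the closure of $\mathcal E$ with $r$ divisors of type $(1,1)$, $m$ of type $(1,0)$ and $n-m$ of type $(0,1)$. This is the coefficient of $t^m$ in $(1+t)^rC(t)$, by Lemma 4. □

As in [6], let $\mathcal S_p$ be the cone of real positive definite matrices of order $p$, and let $\mathcal Q_q\subset\mathbb R^{q+1}$ be the second-order cone.

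**Corollary 1.** *For $\mathcal K=\mathcal S_{p_1}\oplus\dots\oplus\mathcal S_{p_k}\oplus\mathcal Q_{q_1}\oplus\dots\oplus\mathcal Q_{q_l}$,*

$$\sum_m\delta_mt^m=\prod_{i=1}^k(1+t)^{p_i(p_i+1)/2}\ \prod_{j=1}^l(1+t)^2(1+t+\dots+t^{q_j-1}).$$

*In particular, $\delta_m=\binom{r(r+1)/2}{m}$ for $\mathcal K=\mathcal S_r$.*

*Proof.* The commuting variety of a direct sum is a product, so $C(t)$ is multiplicative.

For $\mathcal S_r$, the map $\mu$ is identified with the matrix product $sx$. The first equations in (3.2) say that $sx$ is lower triangular, and these $n-r$ bilinear equations generate the others. By Lemma 4, $\mathcal Y$ is a complete intersection and $C(t)=(1+t)^{n-r}$.

For $\mathcal Q_q$, two elements share a frame exactly when their components in $\mathbb R^q$ are parallel. So $C(t)$ is the class $1+t+\dots+t^{q-1}$ of the diagonal of $\mathbb P^{q-1}\times\mathbb P^{q-1}$. □

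Thus a weighted semidefinite program of order $r$ has the same degree as a linear program with $r(r+1)/2$ nonnegative variables. For complex Hermitian cones, $\mathcal C$ is the classical commuting variety, whose bidegree is given combinatorially in [16]. In order $3$ it is $1+3t+7t^2+9t^3+7t^4+3t^5+t^6$ [15].

## 4. Exact computation of weighted analytic centers

Fix a regular $w$. Let $I=\{(z,\theta):z\in Z_w\cap\Lambda_\theta\}$, and let $\pi:I\to\Theta$ be the projection. The variety $I$ is smooth and irreducible. The monodromy group of $\pi$ is the Galois group of the weighted center over $\mathbb C(A,b,c)$ [12]. In the next two lemmas we assume $n\ge3$ and $1\le m\le n-1$.

Both proofs use the following observation. If $u,u'\in V$ are nonzero and orthogonal, then the $m$-dimensional spaces $L$ with

$$u\in L\subset u'^\perp\tag{4.1}$$

form a nonempty Grassmannian. As $(u,u')$ varies, these Grassmannians form a locally trivial family.

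**Lemma 6.** *The monodromy group is doubly transitive.*

*Proof.* It suffices to show that the variety of triples $(z,z',\theta)$, with $z\ne z'$ in $Z_w\cap\Lambda_\theta$, is irreducible. Distinct points of $Z_w$ differ in both components. By (4.1) with $L=\operatorname{im}A^*$, this variety is a bundle with irreducible fibers over

$$\{(z,z')\in Z_w^2:\ z\ne z',\ \langle x-x',s-s'\rangle=0\}.$$

The connected group $\mathsf T_{\mathbb C}$ is transitive on $Z_w$, so we may fix $z'=(w,e)$. With $\nu=\operatorname{tr}w$, it remains to show that the hypersurface

$$\langle w,s\rangle+\langle\Phi_w(s),e\rangle=2\nu$$

in $U$ is irreducible.

Write $s=\tau u$ with $\tau\ne0$ and $u\in U_1=U\cap\{\Delta_1=1\}$. The equation becomes

$$\alpha(u)\tau^2-2\nu\tau+\beta(u)=0,\qquad\alpha=\langle w,u\rangle,\quad\beta=\langle\Phi_w(u),e\rangle.$$

This polynomial is primitive over the factorial ring $\mathbb C[U_1]$, because $\nu\ne0$. It is therefore irreducible unless $\nu^2-\alpha\beta$ is a square in that ring.

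Since $r\ge2$, the curve $u=e+(\zeta-1)e_r$, $\zeta\ne0$, lies in $U_1$. On it,

$$\alpha\beta=(\nu-w_r+w_r\zeta)(\nu-w_r+w_r/\zeta)$$

has a simple pole at $\zeta=0$. So $\nu^2-\alpha\beta$ is not a square. □

**Lemma 7.** *The monodromy group contains a transposition.*

*Proof.* Use coordinates $(A,c,y)$ on $I$, with $s=c-A^*y$, $x=\Phi_w(s)$ and $b=Ax$. Let $H=\nabla^2F_w(s)$, which is nonsingular on $U$ by equivariance. The map $\pi$ is ramified along the hypersurface $R=\{\det AHA^*=0\}$. At a point of $R$, choose $\eta\ne0$ in the kernel of $AHA^*$, and put $h=A^*\eta$ and $\hat h=Hh$.

*(Generic ramification.)* The pairs $(s,h)$ with $s\in U$, $h\ne0$ and $\langle h,\hat h\rangle=0$ form an irreducible variety, since a nondegenerate quadric in $n\ge3$ variables is irreducible. By (4.1), the tuples $(A,c,y,\eta)$ form a bundle with irreducible fibers over it. Hence $R$ is nonempty and irreducible. We claim that at its generic point:

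(1) $AHA^*$ has corank one;

(2) $D^3F_w(s)[h,h,h]\ne0$;

(3) $\omega(x,h)$ and $\omega(\hat h,h)$ are linearly independent.

Condition (1) holds because $H$ induces a nondegenerate form on $\hat h^\perp/\mathbb Ch$, hence on a generic subspace of it.

Conditions (2) and (3) are open, so one example suffices. Take $s=e$ and $h=h_1e_1+h_2e_2\neq0$ with $w_1h_1^2+w_2h_2^2=0$. Then $h_1$ and $h_2$ are nonzero and distinct, and $\hat h=w\circ h$. The derivative in (2) is $-2w_1h_1^2(h_1-h_2)\ne0$. The vectors in (3) have first coordinates $(w_1h_1,w_2h_2)$ and $(w_1h_1^2,w_2h_2^2)$, so they are independent.

By (1) and (2), $\det AHA^*$ has nonzero derivative along the kernel of $d\pi$. So $\pi$ has a simple fold at a generic point of $R$, and $\mathcal B=\overline{\pi(R)}$ is an irreducible hypersurface. Differentiating $b=A\Phi_w(c-A^*y)$ shows that its conormal is spanned by

$$\eta^Tdb+\langle\hat h,dc\rangle-\eta^T(dA)x-y^T(dA)\hat h.\tag{4.2}$$

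*(Uniqueness.)* Let $\theta$ be a generic point of $\mathcal B$. It is a smooth point, and for dimension reasons every ramification point above it satisfies (1)–(3). Two such points give proportional covectors (4.2). After rescaling, they have the same $\eta$ and $\hat h$, and

$$\eta\otimes(x'-x)+(y'-y)\otimes\hat h=0.$$

Thus $(x',s')=(x+\tau\hat h,\ s+\tau h)$ for some $\tau$.

Differentiating $\omega(\Phi_w(s),s)=w$ along $h$ gives $\omega(\hat h,s)=\omega(x,h)$. The equation $\omega(x',s')=w$ therefore reads

$$2\tau\,\omega(x,h)+\tau^2\omega(\hat h,h)=0.$$

By (3), $\tau=0$. So exactly one ramification point lies above $\theta$.

*(Properness.)* Since $\eta\ne0$ and $\hat h\ne0$, the irreducible equation of $\mathcal B$ involves both $b$ and $c$. It divides neither of the polynomials $p(A,c)$ and $q(A,b)$ of Lemma 5. Hence $\pi$ is proper near a generic $\theta\in\mathcal B$. A small loop around $\mathcal B$ exchanges the two sheets of the fold and fixes all others. □

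**Theorem 3.** *For regular weights, the Galois group of the weighted analytic center over $\mathbb C(A,b,c)$ is the symmetric group on $\delta_m$ letters.*

*Proof.* If $m\in\{0,n\}$ or $n\le2$, then $\delta_m\le2$, and the irreducibility of $I$ suffices. Otherwise Lemmas 6 and 7 show that the group contains every transposition. □

**Corollary 2.** *Let $\mathcal K=\mathcal S_r$ with $r\ge3$, so that $n=r(r+1)/2$. Let $1\le m\le n-1$, and let $w$ be regular and rational. There is a set of rational instances, dense among the strictly feasible ones, whose weighted centers cannot be obtained from the data by finitely many arithmetic operations, radicals, and roots of polynomials of degree less than $\binom nm$.*

*Proof.* Put $\delta=\binom nm\ge6$. The map $\pi$ is defined over $\mathbb Q$. By Theorem 3 and Hilbert's irreducibility theorem [21, Chapter 3], the Galois group of $\overline{\mathbb Q}/\mathbb Q$ acts on $\pi^{-1}(\theta)$ as the full symmetric group for a set of rational $\theta$ that is dense in the real topology. Strict feasibility is an open condition.

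The alternating group on $\delta$ letters is simple and nonabelian, and has no proper subgroup of index less than $\delta$. So the Galois action still contains it after any field extension of degree less than $\delta$, and after any solvable Galois extension. No point of the fiber becomes rational in a finite tower of such extensions. □

The operations allowed here include Cholesky factorizations and eigenvalue computations of order $r$. They even include the exact computation of unweighted centers of semidefinite programs of any order $p<n/m$ with at most $m$ independent constraints. Indeed, the vector $y$ of such a center is an isolated solution of at most $m$ equations of degree at most $p$. By Bézout's inequality [9, Example 12.3.1], it generates an extension of degree at most $p^m<(n/m)^m\le\binom nm$.

## 5. Other notions of weighted centers

A *centering rule* is a continuous semialgebraic map $\Phi:\mathcal K\to\mathfrak J$ that does not depend on the data. Its centers are the feasible pairs with $x=\Phi(s)$. The Zariski closure $Z$ of its graph has pure dimension $n$, and we put $\deg_m\Phi=\deg_mZ$. When $\Phi$ is real analytic, $Z$ is irreducible and this is the usual algebraic degree.

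Put $v_\Phi(s)=t_s^*\Phi(s)$. Its eigenvalues are the *complementarity eigenvalues* of the pair $(\Phi(s),s)$. For matrices they are the eigenvalues of $XS$. We call $\Phi$ *separated* if there is an $\epsilon>0$ such that, for all $s\in\mathcal K$, these eigenvalues lie in $[\epsilon,1/\epsilon]$ and differ pairwise by at least $\epsilon$.

Every rule whose eigenvalues equal given regular weights is separated. Examples are $\Phi_w$ and the rules $S^{1/2}XS^{1/2}=W$ and $L_S^TXL_S=W$, of the kind studied in [19], when $W$ has distinct positive eigenvalues. A rule that approximates regular weights uniformly and closely enough is also separated.

We shall show that every separated rule degenerates to a triangular one.

**Lemma 8** (È. Vinberg [22]). *Suppose a connected solvable real Lie group acts linearly on $\mathbb C^N$, and its Lie algebra acts with real eigenvalues. Then every nonempty closed invariant subset of $\mathbb P^{N-1}$ contains a fixed point.*

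*Proof.* If $X$ has real eigenvalues, its Jordan form shows that $\exp(\tau X)p$ converges in $\mathbb P^{N-1}$, as $\tau\to+\infty$, to a point fixed by $\exp(\mathbb RX)$. Choose a chain of subalgebras, each an ideal of codimension one in the next. The points of the given set fixed by one of them form a compact set that is invariant under the next. The lemma follows by induction. □

**Lemma 9.** *Let $\Phi$ be a centering rule with $v_\Phi$ bounded. There is a $v$ in the closure of $v_\Phi(\mathcal K)$ such that $\deg_m\Phi\ge\deg_m\Phi_v$ for all $m$. If $\Phi$ is a gradient, then $v$ can be taken in $\mathfrak D$.*

*Proof.* *(The limit.)* Regard the closure of $Z$ in $\mathbb P(V\oplus V\oplus\mathbb C)$ as a point of a Chow variety [10, Chapter 4]. The group $\mathsf T$ acts linearly on Chow forms, and its Lie algebra acts with real eigenvalues. By Lemma 8, there are $g_j\in\mathsf T$ such that the translated cycles converge to a $\mathsf T$-invariant cycle. Their supports then converge in the Hausdorff metric; see [4, §§15–16]. Let $Y$ be the affine part of the limiting support.

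The set $\Sigma=\{v\in V:(v,e)\in Y\}$ is finite, since otherwise its $\mathsf T_{\mathbb C}$-translates would give $\dim Y>n$. The variety $g_j\cdot Z$ contains the graph of $\Psi_j(s)=g_j^{-*}\Phi(g_j^{-1}s)$, and

$$t_s^*\Psi_j(s)=v_\Phi(g_j^{-1}s).$$

Let $B\subset\mathcal K$ be a closed ball about $e$. The sets $v_\Phi(g_j^{-1}B)$ are connected and uniformly bounded. By the invariance of $Y$, all their limit points as $j\to\infty$ lie in $\Sigma$. Along a subsequence they therefore shrink to a single point $v\in\Sigma$. Then $\Psi_j\to\Phi_v$ uniformly on $B$, and $Y$ contains the graph of $\Phi_v$.

*(The degree.)* Choose $\theta$ generic for $Y$ and for the countably many varieties $g_j\cdot Z$. Let $z$ be a point of the finite set $Y\cap\Lambda_\theta$. Take affine coordinates $(\zeta',\zeta'')\in\mathbb C^n\times\mathbb C^n$ centered at $z$, with $\Lambda_\theta=\{\zeta'=0\}$. There are arbitrarily small balls $D'$ and $D''$ about the origin such that $Y$ misses $\overline{D'}\times\partial D''$.

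For large $j$, the variety $g_j\cdot Z$ also misses this set, and it meets $D'\times D''$. Its part in $D'\times D''$ has pure dimension $n$ and projects properly to $D'$, hence finitely and onto. So $g_j\cdot Z$ meets $\Lambda_\theta$ near $z$. Consequently

$$\deg_m\Phi=\deg_m(g_j\cdot Z)\ge\deg_mY\ge\deg_m\Phi_v.$$

*(Gradients.)* If $\Phi$ is a gradient, then so is each $\Psi_j$, and so is their uniform limit $\Phi_v$ on $B$. Under $t\mapsto te$, the closed form $\langle\Phi_v(s),ds\rangle$ pulls back to the left-invariant form $\langle v,t^{-1}dt\,e\rangle$ on $\mathsf T$. A closed left-invariant form vanishes on the derived algebra, whose complexification is $\mathfrak n$. Thus $v\perp\mathfrak ne$, which means $v\in\mathfrak D$. □

We can now prove the lower bound.

**Theorem 4.** *Let $\Phi$ be a centering rule on a symmetric cone $\mathcal K$.*

(a) *If $\Phi=-\nabla F$ for some function $F$, and $\Phi$ is separated, then $\deg_m\Phi\ge\delta_m$ for every $m$.*

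(b) *For each regular $w$ there is a $\gamma>0$, depending only on $\mathcal K$ and $w$, such that $\sup_s\|v_\Phi(s)-w\|\le\gamma$ implies $\deg_m\Phi\ge\delta_m$ for every $m$.*

(c) *If $\mathcal K=\mathcal S_r$ and $\Phi$ is separated, then $\deg_1\Phi\ge\delta_1=r(r+1)/2$.*

*The rules $\Phi_w$ with regular $w$ attain all three bounds.*

*Proof.* Let $v$ be given by Lemma 9. It suffices to bound $\deg_m\Phi_v$ from below.

(a) The element $v$ is diagonal, and it is regular because $\Phi$ is separated. Theorem 2 applies.

(b) Fix $m$ and a generic $\theta$. The orbit map $t\mapsto t\cdot(w,e)$ is a local isomorphism from $\mathsf T_{\mathbb C}$ onto $Z_w$, and $Z_w$ meets $\Lambda_\theta$ transversally in $\delta_m$ points. By the implicit function theorem, $\mathsf T_{\mathbb C}\cdot(v,e)$ meets $\Lambda_{\theta'}$ in at least $\delta_m$ points for all $(v,\theta')$ near $(w,\theta)$. Since $\theta'$ ranges over an open set, $\deg_m\Phi_v\ge\delta_m$ for all $v$ near $w$. Choose $\gamma$ small enough for every $m$.

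(c) Write $v=O\operatorname{Diag}(\lambda)O^T$ with $O$ orthogonal. The $\lambda_i$ are distinct and positive. The orbit $\mathsf T_{\mathbb C}\cdot(v,e)$ consists of the pairs

$$(X,S)=(L^{-T}vL^{-1},\,LL^T)$$

with $L$ complex, invertible and lower triangular. If $u_i$ are the columns of $LO$, then

$$(SX)^kS=\sum_i\lambda_i^k\,u_iu_i^T\qquad(0\le k<r).$$

Suppose $X$ and $S$ stay bounded. Inverting this Vandermonde system shows that each $u_i$, and hence $L$, stays bounded. Also $(\det L)^2=\det v/\det X$ stays away from zero. So all diagonal entries of $L$, and all $\Delta_k(S)$, stay away from zero. It follows that $X$ is unbounded whenever $S$ approaches a point with $\Delta_k=0$.

The entries of $X$ are rational in $S$ and the square roots of the $\Delta_k(S)$. Near a generic point $S_0$ of $\{\Delta_k=0\}$, a branch of $X$ therefore has the form $\Delta_k^{-j/2}P$, with $j\ge1$, $P$ continuous and $P(S_0)\ne0$.

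For generic matrices $a$ and $c$, the line $S=c-ya$ meets these $r$ irreducible hypersurfaces in $1+2+\dots+r$ distinct points $S_0$. Each pair $(S_0,a)$ is generic in $\{\Delta_k=0\}\times V$, so $\langle a,P(S_0)\rangle\ne0$. Hence $\langle a,X\rangle$ has at least $r(r+1)/2$ poles on the smooth completion of the curve lying over the line. It takes a generic value $b$ at least that many times.

The last assertion is Theorem 2. □

Separation cannot be omitted in (a) or (c). For $r\ge2$, the standard barrier on $\mathcal S_r$ has $\deg_1\le r<\delta_1$.

## 6. Conclusion

The T-algebraic weighted centers fill out a degeneration of the commuting variety of the Jordan algebra. This determines their degree for distinct weights, and their bilinear equations determine their Galois group. The triangular group also explains why the degree cannot be reduced: every separated gradient rule degenerates to one of Chua's barriers, and the degree does not increase in the limit.

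We have not treated repeated weights, nor evaluated $C(t)$ for the quaternionic and octonionic cones of rank at least three. We also leave open whether the gradient hypothesis in Theorem 4(a) can be removed beyond the cases covered by parts (b) and (c).

## References

[1] C. Bajaj. The algebraic degree of geometric optimization problems. *Discrete Comput. Geom.*, 3:177–191, 1988.

[2] J. P. Brennan, M. V. Pinto, and W. V. Vasconcelos. The Jacobian module of a Lie algebra. *Trans. Amer. Math. Soc.*, 321:183–196, 1990.

[3] M. Brion. Quelques propriétés des espaces homogènes sphériques. *Manuscripta Math.*, 55:191–198, 1986.

[4] E. M. Chirka. *Complex Analytic Sets.* Kluwer, 1989.

[5] C. B. Chua. A new notion of weighted centers for semidefinite programming. *SIAM J. Optim.*, 16:1092–1109, 2006.

[6] C. B. Chua. T-algebras and linear optimization over symmetric cones. Manuscript, Nanyang Technological University.

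[7] J. A. De Loera, B. Sturmfels, and C. Vinzant. The central curve in linear programming. *Found. Comput. Math.*, 12:509–540, 2012.

[8] J. Faraut and A. Korányi. *Analysis on Symmetric Cones.* Oxford University Press, 1994.

[9] W. Fulton. *Intersection Theory.* Second edition, Springer, 1998.

[10] I. M. Gelfand, M. M. Kapranov, and A. V. Zelevinsky. *Discriminants, Resultants, and Multidimensional Determinants.* Birkhäuser, 1994.

[11] M. Granger, D. Mond, A. Nieto-Reyes, and M. Schulze. Linear free divisors and the global logarithmic comparison theorem. *Ann. Inst. Fourier*, 59:811–850, 2009.

[12] J. Harris. Galois groups of enumerative problems. *Duke Math. J.*, 46:685–724, 1979.

[13] S. Hoşten, I. Shankar, and A. Torres. The degree of the central curve in semidefinite, linear, and quadratic programming. *Le Matematiche*, 76, 2021.

[14] S. L. Kleiman. The transversality of a general translate. *Compositio Math.*, 28:287–297, 1974.

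[15] A. Knutson. Some schemes related to the commuting variety. *J. Algebraic Geom.*, 14:283–294, 2005.

[16] A. Knutson and P. Zinn-Justin. Generic pipe dreams, lower-upper varieties, and Schwartz–MacPherson classes. arXiv:2411.11208, 2024.

[17] L. Manivel, M. Michałek, L. Monin, T. Seynnaeve, and M. Vodička. Complete quadrics: Schubert calculus for Gaussian models and semidefinite programming. *J. Eur. Math. Soc.*, 26, 2024.

[18] E. Miller and B. Sturmfels. *Combinatorial Commutative Algebra.* Springer, 2005.

[19] R. D. C. Monteiro and P. Zanjácomo. General interior-point maps and existence of weighted paths for nonlinear semidefinite complementarity problems. *Math. Oper. Res.*, 25:381–399, 2000.

[20] J. Nie, K. Ranestad, and B. Sturmfels. The algebraic degree of semidefinite programming. *Math. Program.*, 122:379–405, 2010.

[21] J.-P. Serre. *Topics in Galois Theory.* Jones and Bartlett, 1992.

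[22] È. B. Vinberg. The Morozov–Borel theorem for real Lie groups. *Dokl. Akad. Nauk SSSR*, 141:270–273, 1961.

[23] È. B. Vinberg. Complexity of actions of reductive groups. *Funct. Anal. Appl.*, 20:1–11, 1986.
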